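# When Should Teaching Start Hard: On Curriculum Order for Short-Memory Threshold Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Khan, Zhu and Mutlu justified easy-to-hard teaching for a win-stay, lose-shift learner that searches for a threshold on one of $d$ features and never forgets. We determine how far this justification extends when the learner remembers only its last $m$ examples. As in their model, the teacher receives no feedback and controls only the relevant feature. The answer depends on an explicit parameter $D=\Theta(d\,2^{-m}/\sqrt m)$. We assume that $D\to\infty$, that $m=o(D)$, and that the horizon, or mean test time, is $\exp(o(D))$.

In this regime we find the minimum risk, up to a factor $1+o(1)$, for every distribution of the test time. An easy-to-hard lesson attains it if the distribution is log-convex, and a hard-to-easy lesson attains it if the hazard rate is nondecreasing. For a test at a known time $T\gg D$, the minimum risk is asymptotic to $D/T$. The best easy-to-hard lesson loses a factor $\frac14\ln(T/D)$, and the optimal examples shown in easy-to-hard order leave constant risk. If risk must be low at every step $t\le T$, the best guarantee of the form $M\sqrt{D/t}$ has $M\to\frac12$, and an easy-to-hard lesson achieves it.

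## 1 Introduction

A teacher decides both which examples to show and when to show them. The teaching dimension model [9] addresses the first decision and favors examples next to the decision boundary. Curriculum learning [4] addresses the second and favors starting far from the boundary. Khan, Zhu and Mutlu [11] connected the two. They observed that many human teachers start with extreme examples and move inward. They then derived this `extreme` strategy from the goal of minimizing, at each iteration, the risk of a learner that is distracted by irrelevant features.

Their learner remembers every example, so its risk after a given set of examples does not depend on their order. Hard examples also carry little danger, since a dimension that has been ruled out stays ruled out. A learner with short memory is different. If a hard example dislodges a nearly correct hypothesis, this learner has to search for the relevant dimension again.

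We keep the task, hypotheses, update rule and teacher of [11], and bound the memory by $m$. Our results cover, in particular, all $1\le m\le\log_2d-2\log_2\log_2d$ and all horizons polynomial in $d$. This is nearly the whole range of interest, because about $\log_2d$ remembered examples suffice to rule out all irrelevant dimensions.

We make two contributions. First, we prove a lower bound against all sequences of labels and difficulties, and construct a matching lesson, for any test time whose mean is in the stated range (Theorem 3). Second, we show how the teacher's goal decides the order of the lesson (Theorems 4, 6 and 7). For $m=o(D)$ and $D\ll T\le\exp(o(D))$, the following values are exact up to $1+o(1)$.

| Goal | Best risk | Distance of example $t$ from the boundary |
|---|---|---|
| Test at time $T$ | $D/T$ | $D/(T-t+2D)$, increasing |
| Test at time $T$, easy-to-hard lessons only | $\frac{D}{4T}\ln\frac TD$ | $\frac{D}{2T}\ln\frac TD$, constant |
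| Guarantee $M\sqrt{D/t}$ at all $t\le T$ | $M=\frac12$ | $\frac12\sqrt{D/(t+D)}$, decreasing |

Thus the `extreme` strategy survives forgetting if the learner must do well throughout, but that goal turns the rate $D/T$ into its square root. With a deadline, the optimal lesson starts at the boundary and ends at the extremes. If examples come from a random pool of size $\exp(o(D/m))$, neither rate can be improved even by a teacher who sees all features and the learner's hypothesis (Theorem 8).

## 2 Earlier Accounts of Teaching Order

We first recall two results of [11]. If the surviving hypotheses on irrelevant features have volume $c$, then the best pair of examples lies at distance $(\sqrt{c^2+2c}-c)/2$ from the boundary (their Theorem 1). The mean of $c$ decays exponentially along a balanced sequence (their Theorem 3). Both reappear below. The first is the last step of our deadline recursion, and $D$ is a tail sum of the second.

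The closest work on memory is that of Balbach and Zeugmann [1, 2, 3]. They introduced the teaching of randomized learners with bounded memory and showed that order and feedback can matter. They measure the expected time to identify a concept exactly. Rafferty et al. [16] plan lessons numerically for memoryless and short-memory learners, using feedback. Chen et al. [6] study the value of feedback for version-space learners with local preferences. To our knowledge, neither the optimal generalization risk nor the optimal difficulty schedule was known for the task of [11] under bounded memory.

A second line of work concerns gradient learners. Saglietti et al. [17] compare orderings of two difficulty levels. In their online model, hard-to-easy order wins only when the learner is poorly tuned. Mignacco and Mori [13] compute schedules for that model by optimal control.

Our analysis draws on optimal stopping. Accepting an offer when it beats a time-dependent reservation value is classical [8, 12], as is the verification argument of dynamic programming. Our deadline formula has the form of the solution to Cayley's problem [10, 14], and a square-root price for performing well while searching is familiar from bandits with infinitely many arms [5]. What we add is that a teacher with no feedback can impose a stopping rule on a forgetful learner through difficulty alone, and that no lesson does asymptotically better.

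## 3 A Theoretical Account of Teaching a Forgetful Learner

### 3.1 Setting and Assumptions

Test instances are uniform on $[0,1]^d$, with label $\mathbf 1\{x_1\ge\frac12\}$. The hypotheses are $\mathbf 1\{x_k\ge\theta\}$ and $\mathbf 1\{x_k\le\theta\}$ for $k\le d$ and $\theta\in[0,1]$. They form $2d$ unit intervals, and volume $|\cdot|$ means total length. There are three kinds of hypothesis.

- *Irrelevant* hypotheses have $k\ge2$ and test error $\frac12$.
- *Aligned* hypotheses $\mathbf 1\{x_1\ge\theta\}$ have error $|\theta-\frac12|$.
- *Reversed* hypotheses $\mathbf 1\{x_1\le\theta\}$ have error at least $\frac12$.

A *lesson* is a fixed sequence of labels $y_t$ and *margins* $\varepsilon_t\in(0,\frac12]$, $t\ge1$. The first coordinate of example $t$ is $\frac12+\varepsilon_t$ if $y_t=1$, and $\frac12-\varepsilon_t$ otherwise. All other coordinates are independent and uniform. This is the infinite-pool teacher of [11].

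A lesson is *alternating* if its labels alternate. It is *easy-to-hard* if its margins are nonincreasing, and *hard-to-easy* if they are nondecreasing. Constant margins count as both.

The *window* at step $t$ consists of the last $\min(t,m)$ examples, where $m\ge1$. Let $V_t$ be the set of hypotheses consistent with it. The learner draws $h_1$ uniformly from $V_1$. At step $t>1$ it keeps $h_{t-1}$ if that hypothesis labels example $t$ correctly, and otherwise draws $h_t$ uniformly from $V_t$. The risk is $R(t)=\mathbb E\,\mathrm{err}(h_t)$. Taking $m=\infty$ gives the learner of [11].

An irrelevant hypothesis calls a fresh example positive with some probability $u$, and $u$ is uniformly distributed along each interval. Hence the mean irrelevant volume consistent with $i$ positive and $j$ negative examples is, as in [11],
$$2(d-1)\int_0^1u^i(1-u)^j\,du=\frac{2(d-1)\,i!\,j!}{(i+j+1)!}.$$
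For $i+j=\ell$, balanced labels minimize this quantity. We name the minimum and its tail sum:
$$C_\ell=\frac{2(d-1)}{(\ell+1)\binom{\ell}{\lfloor\ell/2\rfloor}},\qquad D=\sum_{\ell\ge m}C_\ell .$$
Since $\frac13\le C_{\ell+1}/C_\ell\le\frac12$, we have $C_m\le D\le2C_m$, and so $D=\Theta(d\,2^{-m}/\sqrt m)$.

All limits are taken along sequences of problems satisfying
$$D\to\infty,\qquad m=o(D).\tag{A}$$
In particular $d\to\infty$. If $m\le\log_2d-2\log_2\log_2d$, then $D=\Omega(\log^{3/2}d)$. In that case (A) holds and every polynomial horizon $T$ has $\log T=o(D)$.

### 3.2 The Irrelevant Dimensions Act Through One Number

Let $\mathcal F_s$ be generated by examples $1,\dots,s$, and put
$$g_s=\Pr(\text{a draw occurs at step }s\mid\mathcal F_s)\,/\,|V_s|.$$
For $t\ge s$, let $c(s,t)$ be the conditional mean, given $\mathcal F_s$, of the volume of irrelevant hypotheses in $V_s$ that also survive examples $s+1,\dots,t$. It is nonincreasing in $t$. Splitting on the time of the last draw gives
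$$b_t:=\Pr(h_t\text{ is irrelevant})=\sum_{s\le t}\mathbb E[g_s\,c(s,t)],\qquad b_t\le2R(t).\tag{1}$$

In the proofs we fix $\eta\in(0,\frac1{10})$, take $D$ large, and let $\eta\to0$ last. Write $D_\pm=(1\pm2\eta)D$.

**Lemma 1.** *There are an integer $L=L(\eta)$, a number $\delta=\exp(-\Omega_\eta(D))$ and a deterministic nonincreasing sequence $\kappa_j\ge0$ with*
$$(1-\eta)\sum_{0\le j<L}C_{m+j}\ge D_-,\qquad\sum_{j\ge0}\kappa_je^{2(j+1)/D}\le D_+,$$
*such that the following holds. For every lesson and every $s$, there is an event $G_s\in\mathcal F_s$ of probability at least $1-\delta$ on which*

*(a) $c(s,s+j)\ge(1-\eta)C_{m+j}$ for $0\le j<L$;*

*(b) if the lesson alternates and $s\ge m$, then $c(s,s+j)\le\kappa_j$ for all $j\ge0$.*

*Proof.* Choose $L$ with $(2/3)^L\le\eta/32$, and put $\kappa_j=(1+\eta)C_{m+j}+\frac\eta8D(3/4)^j$. The first displayed inequality follows from $\sum_{j\ge L}C_{m+j}\le2^{-L}D$. The second holds for large $D$, because $\sum_j\kappa_j=(1+\frac32\eta)D$ and $\kappa_j\le3D(3/4)^j$.

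Each $c(s,s+j)$ is a sum of $d-1$ independent variables in $[0,2]$, one for each irrelevant feature. Its mean is at least $C_{m+j}$, with equality in case (b). Let $G_s$ be the event that these sums are within a factor $1\pm\eta$ of their means for all $j<L$. Those means are at least $3^{-L}D/2$, so the Chernoff bound gives the value of $\delta$.

This proves (a), and also (b) for $j<L$. An irrelevant hypothesis survives $j$ fresh alternating examples with probability at most
$$(u(1-u))^{\lfloor j/2\rfloor}\le2^{1-j}.\tag{2}$$
So for $j\ge L$ we have $c(s,s+j)\le2^{1-j}c(s,s)\le2^{2-j}D\le\kappa_j$. $\square$

Put $\gamma_s=\mathbb E[g_s\mathbf 1_{G_s}]$, with $\gamma_s=0$ for $s\le0$. By (1) and part (a),
$$b_t\ge(1-\eta)\sum_{j<L}C_{m+j}\gamma_{t-j},\qquad\text{and hence}\qquad D_-\sum_{s\le t}\gamma_s\le L+\sum_{s\le t}b_s.\tag{3}$$
For $z<\frac12$, the hypotheses of error at most $z$ have volume $2z$. A union bound over draws gives
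$$\Pr(\mathrm{err}(h_t)\le z)\le2z\sum_{s\le t}\gamma_s+t\delta.\tag{4}$$

### 3.3 Optimal Teaching Reduces to Optimal Stopping

Suppose the learner is tested at an independent random time $\tau\ge1$ with finite mean. Write $p_t=\Pr(\tau=t)$ and $S_t=\sum_{s\ge t}p_s$. The teacher knows this distribution and minimizes
$$\mathcal R=\sum_tp_tR(t).$$

We compare her problem with a one-dimensional recursion that has a parameter $B\ge1$. Given a sequence $U_t\to0$, set $U_\infty=S_\infty=0$ and define, for $z\ge0$,
$$\varphi_t=\tfrac12p_t+U_{t+1}-U_t,\qquad J_t(z)=\sup_{t\le n\le\infty}\{U_t-U_n-z(S_t-S_n)\}.$$
The recursion is
$$B\varphi_t=2\int_0^{1/2}J_t(z)\,dz\qquad(t\ge1).\tag{5}$$
Informally, $U_t$ is the future cost of a learner that must draw at step $t$. The quantity $J_t(z)$ is the advantage of holding a hypothesis of error $z$ that can be abandoned at the best moment.

**Lemma 2.** *Equation (5) has a unique solution tending to zero. It satisfies $0\le U_t\le S_t/2$, with $U_t>0$ whenever $S_t>0$, and*
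$$0\le\varphi_t\le U_t/B,\qquad\varphi_t-\frac{p_t}{4B}\le\varphi_{t+1}\le\Big(1+\frac1B\Big)\varphi_t.\tag{6}$$
*Its value $v(B):=U_1$ satisfies $v(B)\ge B/(\mathbb E\tau+2B)$, and $v(B)\le v(\lambda B)\le\lambda v(B)$ for $\lambda\ge1$.*

*Proof. Existence.* For finitely supported weights $p_t$, solve backward from zero. The left side of (5) minus the right side is continuous and strictly decreasing in $U_t$. It is nonnegative at $U_t=0$ and nonpositive at $U_t=p_t/2+U_{t+1}$. It is also nondecreasing in the weights and in the later values of $U$. For general weights, the solutions for the truncations therefore increase and are bounded by $S_t/2$. They converge uniformly in $t$, and the limit solves (5).

If $U_t=0$, then $J_t=0$, so $p_t=U_{t+1}=0$. By induction $S_t=0$.

*Comparison.* Call $U'\to0$ a subsolution if it satisfies (5) with "$\ge$". We claim that $U'\le U$. If not, let $t$ be the last index at which $U'-U$ attains its positive maximum. Then $\varphi'_t<\varphi_t$ and $J'_t\ge J_t$, a contradiction. Uniqueness follows.

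*Regularity.* Since $0\le J_t\le U_t$, the first part of (6) holds. Put $\psi_t(z)=\varphi_t-p_t(\frac12-z)$. Then
$$J_t(z)=\sup_{n\ge t}\Big\{-\sum_{t\le i<n}\psi_i(z)\Big\}=\big(J_{t+1}(z)-\psi_t(z)\big)_+.\tag{7}$$
In particular $J_t(z)=0$ for $z\ge\frac12$. For $z\le\frac12$ we get $J_{t+1}-\varphi_t\le J_t\le J_{t+1}+p_t(\frac12-z)$. Integrating gives the rest of (6).

*Scaling.* The solution for $B$ is a subsolution for $\lambda B$. Conversely, suppose $U$ solves the equation for $\lambda B$, and let $U'=U/\lambda$. Then $\varphi'_t\ge\varphi_t/\lambda$ and $J'_t(z)=J_t(\lambda z)/\lambda$. So $2\int J'_t=B\varphi_t/\lambda$, and $U'$ is a subsolution for $B$.

*Lower bound.* For $\tau\equiv T$, put $u_t=B/(T+1-t+2B)$ for $t\le T+1$. Take $U'_t=u_t$ for $t\le T$, and zero afterward. For $t\le T$ we have $J'_t(z)=(u_t-z)_+$ and $B\varphi'_t=u_tu_{t+1}\ge u_t^2$, so this is a subsolution. Now $\varphi$ is linear and $J$ is convex in the pair $(p,U)$. Averaging these subsolutions over the law of $\tau$ therefore gives a subsolution for that law. Comparison and Jensen's inequality finish the proof. $\square$

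The function $J_t$ is continuous and nonincreasing. When $S_t>0$, define the *reservation error*
$$r_t=\min\{z:J_t(z)=0\}\in(0,\tfrac12].$$
Set $r_t=\frac12$ when $S_t=0$, and $r_0=r_1$. The *reservation lesson* for $B$ is the alternating lesson with $\varepsilon_t=\min(r_{t-1},r_t)$.

**Theorem 3.** *Assume (A) and $\log\mathbb E\tau=o(D)$. Every lesson has $\mathcal R\ge(1-o(1))v(D)$. For a suitable $B=(1+o(1))D$, the reservation lesson has $\mathcal R\le(1+o(1))v(D)$.*

*Proof.* Suppose a hypothesis of error $z$ is drawn at step $s$ and is first contradicted afterward at step $N\le\infty$. Assign this draw the charge
$$\Gamma=z(S_s-S_N)+U_N-U_s=\sum_{s\le i<N}\psi_i(z).$$
We have $|\Gamma|\le2S_s$ and $\sum_sS_s=\mathbb E\tau$, so the charges are absolutely summable. They telescope, and their expected sum is $\mathcal R-v(B)$.

Draws made when $G_s$ fails contribute at most $2\delta\,\mathbb E\tau$ in absolute value. This is $o(v(B))$ by Lemma 2 and the assumption on $\tau$.

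Given $\mathcal F_s$, the expected charge at step $s$ is $g_s$ times the conditional mean of $\int_{V_s}\Gamma$. Since $\psi_i(\frac12)=\varphi_i$, the irrelevant hypotheses contribute
$$\sum_{j\ge0}c(s,s+j)\,\varphi_{s+j}\tag{8}$$
to that conditional mean.

**Lower bound.** Take $B=D_-$. By (7), $\Gamma\ge-J_s(z)$. So reversed hypotheses contribute at least $0$, and aligned ones contribute at least $-2\int J_s=-B\varphi_s$.

By (6), $\varphi_{s+j}\ge\varphi_s-\frac1{4B}\sum_{i<j}p_{s+i}$. On $G_s$, Lemma 1(a) and the monotonicity of $c(s,\cdot)$ show that (8) is at least
$$B\varphi_s-\frac L{4B}\sum_{i\ge0}c(s,s+i)\,p_{s+i}.$$
The terms $\pm B\varphi_s$ cancel. Multiplying by $g_s$, summing and using (1), we obtain
$$\mathcal R-v(B)\ge-\frac L{4B}\sum_tp_tb_t-o(v(B))\ge-\frac L{2B}\mathcal R-o(v(B)).$$
Finally, $v(B)\ge(1-2\eta)v(D)$ by Lemma 2.

**Upper bound.** Take $B=(1+3\eta)D$ and its reservation lesson. The teacher may remove a hypothesis one step late. To pay for this, we use the modified charge
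$$\tilde\Gamma=\Gamma+\varphi_s-\varphi_N-z(S_s-S_N)/B,\qquad\varphi_\infty=0.$$
Again $|\tilde\Gamma|\le2S_s$, and the expected sum is now $(1-1/B)\mathcal R-v(B)+\varphi_1$. By (6), $\tilde\Gamma\le\Gamma$ whenever $z\ge\frac12$. We treat the three kinds of hypothesis in turn.

*Irrelevant hypotheses.* For $s\ge m$, on $G_s$, they contribute at most $D_+\varphi_s$. This follows from (6), (8) and Lemma 1(b).

*Reversed hypotheses.* None is consistent with two examples of opposite labels. So one can be drawn only from a one-example window, and then $N=s+1$ and $\tilde\Gamma\le\varphi_s+p_s/2$. Such a window leaves volume exactly $1$ on each feature. Hence $\Pr(h_s\text{ is reversed})\le b_s/(d-1)$, and all the terms $p_s/2$ together contribute at most $\mathcal R/(d-1)$. We set these terms aside.

*Aligned hypotheses.* We may ignore the null set on which $z\in\{r_1,r_2,\dots\}$. Let $n\in[s,\infty]$ be the first index with $z>r_n$. For $s\le i<n$, (7) gives $\psi_i(z)=J_{i+1}(z)-J_i(z)$. Therefore $\sum_{s\le i<n}\psi_i(z)=-J_s(z)$.

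Examples strictly between $s$ and $n$ have margins above $z$. If $n$ is finite, examples $n$ and $n+1$ have opposite labels and margins below $z$. Thus $N\in\{n,n+1\}$. Moreover, by (6) and $z\le\frac12$,
$$\psi_n(z)\le\varphi_{n+1}+p_n\Big(\frac1{4B}-\frac12+z\Big)\le\varphi_{n+1}+\frac{p_nz}B.$$
In all cases, then,
$$\tilde\Gamma\le\varphi_s-J_s(z).\tag{9}$$

Next we check that the window excludes little of $\int J_s$. Let $s\ge m$ and $\underline r=\min(r_{s-m},\dots,r_s)$. Then $V_s$ contains every aligned hypothesis of error below $\underline r$.

Suppose $z\le\frac12-\frac m{4B}$ and $J_s(z)>m\varphi_s$. For $\max(1,s-m)\le i\le s$, (6) gives
$$\sum_{i\le l<s}\psi_l(z)\le m\varphi_s+(S_i-S_s)\Big(\frac m{4B}-\frac12+z\Big)\le m\varphi_s.$$
By (7), $J_i(z)>0$ for all these $i$, so $z<\underline r$. Hence $J_s\le m\varphi_s$ on $[\underline r,\frac12-\frac m{4B}]$. Since $J_s$ is nonincreasing, the interval $[\frac12-\frac m{4B},\frac12]$ carries at most a fraction $\frac m{2B}$ of its integral. Together these give
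$$2\int_0^{\underline r}J_s(z)\,dz\ge\big(B-\tfrac32m\big)\varphi_s.$$

*Summation.* For $s\ge m$, on $G_s$, the three kinds together contribute at most
$$\big(D_++2-B+\tfrac32m\big)\varphi_s\le0,$$
because $B-D_+=\eta D$ and $m=o(D)$.

For $s<m$, every drawn hypothesis has conditional expected charge at most $5\varphi_s$, apart from the terms set aside. For irrelevant hypotheses this follows from (2) and (6), and for the others from the bounds above. By (6), these steps contribute at most $5me^{m/B}v(B)/B=o(v(B))$. Therefore
$$\Big(1-\frac1B-\frac1{d-1}\Big)\mathcal R\le(1+o(1))v(B)\le(1+3\eta+o(1))v(D).$$
Letting $\eta\to0$ sufficiently slowly completes the proof. $\square$

The theorem gives labels and difficulty separate roles. Alternating labels clear away irrelevant hypotheses at the best rate. The margin sets a standard: the learner keeps a threshold only while its error is below that standard. The teacher can enforce it without knowing what the learner believes.

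## 4 The Order of an Optimal Lesson

### 4.1 The Test Time Decides the Direction

**Theorem 4.** *Let $B\ge1$.*

*(a) If the hazard rate $p_t/S_t$ is nondecreasing on $\{t:S_t>0\}$, the reservation lesson is hard-to-easy.*

*(b) If $p_t$ is positive and log-convex, meaning that $p_{t+1}/p_t$ is nondecreasing, the reservation lesson is easy-to-hard.*

*Proof.* In case (a), put $\rho_t=S_{t+1}/S_t$, with $\rho_t=0$ if $S_t=0$. In case (b), put $\rho_t=p_{t+1}/p_t$, which is below $1$ by summability. Let $F(x)=(\sqrt{B^2+4Bx}-B)/2$, the nonnegative root $u$ of $B(x-u)=u^2$. Consider
$$u_t=F\big(\tfrac12(1-\rho_t)+\rho_tu_{t+1}\big).\tag{10}$$
For $u_{t+1}\in[0,\frac12]$, the right side lies in $[0,\frac12]$. It is nondecreasing in $u_{t+1}$ and nonincreasing in $\rho_t$. Iterating (10) from the zero sequence therefore converges increasingly to a solution. Every iterate, and hence the limit, is nondecreasing in $t$ in case (a) and nonincreasing in case (b).

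In case (a), set $U_t=S_tu_t$. For $n\ge t$,
$$U_t-U_n-z(S_t-S_n)\le(S_t-S_n)(u_t-z),$$
with equality at $n=t$ and $n=\infty$. So $J_t(z)=S_t(u_t-z)_+$, and (10) gives (5).

In case (b), set $U_t=\sum_{s\ge t}p_su_s$. Then $\varphi_t=p_t(\frac12-u_t)$, and monotonicity gives $J_t(z)=\sum_{s\ge t}p_s(u_s-z)_+$. Equation (10) says that $p_su_s^2=B(\varphi_s-\varphi_{s+1})$. Summing over $s\ge t$ gives (5).

In both cases, uniqueness implies $r_t=u_t$ whenever $S_t>0$. $\square$

Under the assumptions of Theorem 3, these lessons are asymptotically optimal among all lessons. Case (a) includes a fixed deadline and a test time uniform on $\{1,\dots,T\}$. Case (b) includes mixtures of geometric laws and the power laws $p_t\propto(t+t_0)^{-\alpha}$ with $t_0\ge0$ and $\alpha>2$. If $p_t$ is read as the teacher's discount function, log-convexity is the property called decreasing impatience [15]. A geometric test time falls under both cases and calls for a constant margin.

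### 4.2 Before a Deadline, Teaching Should Move Away from the Boundary

To measure the cost of the wrong order, we need to evaluate a given alternating easy-to-hard lesson. Let $I_t$ be the set of aligned hypotheses consistent with all of examples $1,\dots,t$. Its volume is $w_t=\varepsilon_{t-1}+\varepsilon_t$, where $\varepsilon_0=\frac12$. On $I_t$, the density of $h_t$ is the constant $K_t=\sum_{s\le t}\mathbb Eg_s$. Put
$$q_t=\Pr(h_t\notin I_t)=1-w_tK_t.$$

A hypothesis on the first feature that is consistent with examples $t-1$ and $t$ lies in $I_t$. Any other hypothesis on that feature can be held at step $t$ only if it was just drawn from a one-example window. As before, this has probability at most $b_t/(d-1)$. Hence
$$q_t\le\frac d{d-1}b_t,\qquad R(t)\le\Big(1+\frac1d\Big)\frac{q_t}2+(1-q_t)\frac{\varepsilon_{t-1}}2.\tag{11}$$

**Lemma 5.** *Consider an alternating easy-to-hard lesson. Let $k$ be continuously differentiable on $[0,T]$, with $k(0)\le0$ and $0\le k'(x)\le e^{2(t-x)/D}k'(t)$ for $x\le t$. Suppose that*
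$$w_tk(t)+(1+3\eta)Dk'(t)+2(2^{m-t}+T\delta)\le1\tag{12}$$
*at every integer $t\le T$ with $k(t)>0$. Then, for large $D$, $K_t\ge k(t)$ at all integers $1\le t\le T$.*

*Proof.* Put $K_t=0$ and $k(t)=k(0)$ for $t\le0$. By (2), draws before step $m$ contribute at most $2^{m-t}$ to $b_t$. Draws at which $G_s$ fails contribute at most $T\delta$. By Lemma 1(b), the remaining draws contribute at most
$$\sum_{j\ge0}\kappa_j(K_{t-j}-K_{t-j-1})=\sum_{j\ge0}(\kappa_j-\kappa_{j+1})(K_t-K_{t-j-1}).$$
Suppose $t$ is the first index with $K_t<k(t)$, so that $k(t)>0$. Replacing $K$ by $k$ can only increase the right side. The sum is therefore at most $\sum_j\kappa_je^{2(j+1)/D}k'(t)\le D_+k'(t)$. Now (11) and (12) give $w_tK_t+q_t<1$, a contradiction. $\square$

**Theorem 6.** *Assume (A) and $\log T=o(D)$.*

*(a) The infimum of $R(T)$ over all lessons is $(1+o(1))\frac D{T+2D}$. It is attained asymptotically by a hard-to-easy lesson with $\varepsilon_t=(1+o(1))\frac D{T-t+2D}$, uniformly in $t\le T$.*

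*(b) If $T/D\to\infty$, the infimum over easy-to-hard lessons is $(1+o(1))\frac D{4T}\ln\frac TD$.*

*(c) If $T/D\to\infty$, showing the $T$ examples of (a) in reverse order gives $R(T)\ge e^{-2}/4-o(1)$.*

*Proof.* (a) For $\tau\equiv T$, (10) reads $B(r_{t+1}-r_t)=r_t^2$, with $r_{T+1}=\frac12$. Equivalently, $1/r_t-1/r_{t+1}=1/(B+r_t)$. Thus
$$\frac1{r_t}=2+\frac{T+1-t}{B+O(1)}.$$
Since $v(B)=r_1$, Theorems 3 and 4 give the claim.

(b) *Lower bound.* Consider any easy-to-hard lesson, with arbitrary labels. Let $I$ be the set of aligned hypotheses consistent with its first $T$ examples. Put $w=|I|$ and $q=\Pr(h_T\notin I)$. The density of $h_T$ is constant on $I$, so its mean error there is at least $w/4$.

An aligned threshold to the right of $I$ is contradicted by the last positive example. It can be held at time $T$ only if it was drawn after that example left the window. From then on all examples in the window are negative, so the density of $h_T$ is constant on this whole piece. Its mean error there is at least $\frac14$. The same holds to the left of $I$, and all other hypotheses have error at least $\frac12$. Hence
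$$R(T)\ge\tfrac14\big(w(1-q)+q\big)\ge\tfrac14\max(w,q).$$

To bound $q$, continue the lesson after $T$ by repeating its last label and margin. Put $Q_t=1-w\sum_{s\le t}\gamma_s$. This sequence is nonincreasing, and $Q_t\ge\Pr(h_t\notin I)\ge b_t>0$. So (3) implies
$$(1-\eta)\sum_{j<L}C_{m+j}\frac{\gamma_{t-j}}{Q_{t-j}}\le1.$$
Sum over $t\le T+L$ and use $\ln(Q_{s-1}/Q_s)\le w\gamma_s/Q_s$. This gives $\ln(1/Q_T)\le wA$, where $A=(T+L)/D_-$. Since $wg_s\le1$, we also have $q\ge Q_T-T\delta$. Therefore
$$R(T)\ge\tfrac14\max(w,e^{-wA})-T\delta.\tag{13}$$
Either $w\ge(1-\eta)(\ln A)/A$, or $e^{-wA}\ge A^{\eta-1}\gg(\ln A)/A$. As $T\delta=o(1/T)$, the lower bound follows.

*Upper bound.* Use the alternating lesson with constant margin $w/2$, where $w=(1+5\eta)\frac DT\ln\frac TD$. Put $D'=(1+4\eta)D$ and
$$k(t)=\big(1-1/T-2e^{-wt/D'}\big)/w.$$
This function satisfies the derivative condition of Lemma 5, and $k(t)>0$ forces $t\ge D/2$. For such $t$, the first two terms of (12) sum to
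$$1-\frac1T-\frac{2\eta}{1+4\eta}e^{-wt/D'}.$$
So (12) holds, because $m=o(D)$ and $T\delta=o(1/T)$. Lemma 5 gives $q_T\le1/T+2e^{-wT/D'}=o(D/T)$. By (11), $R(T)\le w/4+o(D/T)$.

(c) The reversed lesson is easy-to-hard and has $w=(2+o(1))D/T$. Apply (13). $\square$

The optimal teacher is demanding while there is time for a lucky draw, and relaxes as the test approaches. A learner that met the early standard is never disturbed by the later, easier examples. The final reservation error $r_T=(\sqrt{B^2+2B}-B)/2$ is exactly the one-step optimum of [11] with $c=B$. With a deadline, that choice belongs at the end of the lesson.

Some restriction on $T$ is necessary. For $m\ge3$, an alternating window eliminates every irrelevant hypothesis with probability
$$\Big(1-2\Big/\tbinom m{\lfloor m/2\rfloor}\Big)^{d-1}=\exp(-O(mD)).$$
After $\exp(O(mD))$ steps, a teacher using a tiny constant margin can count on this accident.

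### 4.3 Low Risk at Every Step Costs a Square Root

The teacher in [11] wants good generalization after each iteration. We express this goal as a single guarantee along the learning curve.

**Theorem 7.** *Assume (A), $T/D\to\infty$ and $\log T=o(D)$.*

*(a) The alternating easy-to-hard lesson with $\varepsilon_t=\frac12\sqrt{D/(t+D)}$ has $R(t)\le(1+o(1))\varepsilon_t$, uniformly in $t\le T$.*

*(b) For any initial grace period $0\le T_0=o(\sqrt{DT})$, every lesson satisfies*
$$\max_{T_0<t\le T}R(t)\sqrt{t/D}\ge\tfrac12-o(1).$$

*(c) A hard-to-easy lesson with $R(t)\le\frac18$ at some $t=O(D)$ has $R(T)=\Omega(1)$. In particular, no hard-to-easy lesson has $R(t)=O(\sqrt{D/t})$ for all $t\le T$.*

*Proof.* (a) Write $\sigma=\sqrt{1+t/D}$ and $f(\sigma)=\sigma-\frac12-\frac1{4\sigma-2}$. For $\sigma\ge1$, direct calculation gives
$$f(1)=0,\qquad1\le f'\le2,\qquad f+\tfrac12f'\le\sigma,\qquad\frac12-\frac f\sigma\Big(\frac12-\frac1{4\sigma}\Big)=\frac1{2\sigma}.$$
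Take $k(t)=f(\sigma)-4\eta$. Then $k'(t)=f'(\sigma)/(2D\sigma)$, whose logarithmic derivative in $t$ has absolute value at most $3/(2D)$. Also $1/\sigma\le w_t\le1/\sigma+1/(D\sigma^3)$.

If $k(t)>0$, then $t\ge4\eta D$, and the first two terms of (12) sum to at most $1-\eta/\sigma+1/(D\sigma^2)$. The third term is $o(1/\sigma)$ uniformly on this range. So Lemma 5 applies and gives $1-q_t\ge k(t)/\sigma$ for all $t\le T$. By (11),
$$R(t)\le(1+o(1))\Big[\frac12-(1-q_t)\Big(\frac12-\frac1{4\sigma}\Big)\Big]\le(1+o(1))\frac{1+4\eta}{2\sigma}.$$

(b) Suppose $R(t)\le M\sqrt{D/t}$ on $(T_0,T]$, with $M\le\frac12$. Put $Z_t=D+\sum_{s\le t}b_s$. By (3), $\sum_{s\le t}\gamma_s\le Z_t/D_-$, and clearly $Z_t/D_-\ge1$. Integrating (4) gives
$$R(t)\ge\frac{b_t}2+\int_0^{1/2}\Big(1-b_t-T\delta-\frac{2zZ_t}{D_-}\Big)_+dz=\frac{Z_t-Z_{t-1}}2+\frac{(1-b_t-T\delta)_+^2D_-}{4Z_t}.\tag{14}$$

Choose an integer $t_1\ge T_0^2/D$ with $t_1/D\to\infty$ and $T/t_1\to\infty$. Then $T_0\le\sqrt{Dt_1}\le t_1$. For $t>T_0$ we have $b_t\le\sqrt{D/t}$. So $Z_{t_1}\le4\sqrt{Dt_1}$, and $b_t=o(1)$ for $t>t_1$.

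Multiply (14) by $t^{-1/2}$ and sum by parts over $t_1<t\le T$. With $H=\sum_{t_1<t\le T}1/t$,
$$M\sqrt D\,H\ge-2\sqrt D+(1-o(1))\sum_{t_1<t\le T}\Big(\frac{Z_t}{4t^{3/2}}+\frac{D_-}{4Z_t\,t^{1/2}}\Big).$$
By the arithmetic–geometric mean inequality, each summand is at least $\sqrt{D_-}/(2t)$. Since $H\to\infty$, we get $M\ge\frac12\sqrt{1-2\eta}-o(1)$.

(c) All margins up to step $t$ are at most $\varepsilon_t$. So on each side of the boundary, the density of $h_t$ is constant over aligned hypotheses of error above $\varepsilon_t$. If $\varepsilon_t<\frac12$, it follows that $R(t)\ge\frac14\Pr(\mathrm{err}(h_t)>\varepsilon_t)$. Then $\Pr(\mathrm{err}(h_t)\le\varepsilon_t)\ge\frac12$. By (3), $\sum_{s\le t+m}\gamma_s=O(1)$, so (4) forces $\varepsilon_t=\Omega(1)$.

From step $t+m$ on, aligned hypotheses of error below $\varepsilon_t$ are always available and are never contradicted. The learner can draw such a hypothesis at most once in that period, so $2\varepsilon_t\sum_{s\ge t+m}\gamma_s\le1$. Thus $\sum_{s\le T}\gamma_s=O(1)$, and (4) gives $R(T)=\Omega(1)$. $\square$

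Each of the two directions therefore loses an unbounded factor on the goal for which the other is optimal.

### 4.4 Feedback and Attention Do Not Improve the Rates

So far the teacher has ignored the irrelevant features and has not observed the learner. We now remove both restrictions in the finite-pool setting of [11].

**Theorem 8.** *Let $D\to\infty$, and draw a pool of $n$ independent uniform instances with $m\log n=o(D)$. With probability $1-o(1)$ over the pool, the following holds for every teacher who selects correctly labeled pool instances, with repetition, knowing all their features and all the learner's hypotheses so far. For every $T$, the risk conditional on the pool satisfies*
$$R(T)\ge\frac D{16T+4D},\qquad R(T)\ge\frac D{64\sum_{t\le T}R(t)+4D}.$$
*In particular, $\max_{t\le T}R(t)\sqrt{t/D}\ge\frac1{16}$ whenever $T\ge D$.*

*Proof.* Condition on the labels. Any nonempty set of at most $m$ pool instances leaves irrelevant volume with mean at least $C_m\ge D/2$. There are at most $n^m$ such sets. By the Chernoff bound, all of them leave irrelevant volume at least $D/4$, except with probability $n^me^{-\Omega(D)}=o(1)$.

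Fix such a pool, and let $\nu\le T$ be the expected number of draws up to step $T$. Whatever the history, a draw has error at most $z<\frac12$ with probability at most $8z/D$. Therefore
$$R(T)\ge\int_0^{1/2}(1-8\nu z/D)_+\,dz\ge\frac D{16\nu+4D}.$$
For $D\ge8$, each draw is irrelevant with probability at least $\frac12$, so $\sum_{t\le T}R(t)\ge\nu/4$. This proves both inequalities.

If $R(t)\le M\sqrt{D/t}$ for all $t\le T$, the second inequality gives $128M^2+4M\sqrt{D/T}\ge1$. For $T\ge D$, this forces $M\ge\frac1{16}$. $\square$

## 5 Conclusion and Future Work

We determined the asymptotically optimal risk for the task of [11] when the learner has short memory, under assumption (A) and for horizons $\exp(o(D))$. Easy-to-hard teaching remains optimal for a guarantee along the whole learning curve and for log-convex test times. For a deadline far beyond $D$ it loses an unbounded factor, and hard-to-easy teaching is optimal. These results do not contradict the theorems of [11], which assume perfect memory. They identify goals for which the `extreme` strategy outlasts that assumption, and a goal for which it does not.

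Win-stay, lose-shift search originated as a model of human concept learning [7], so the results suggest a behavioral study that varies only the announced time of the test. We have not run one. Two theoretical cases also remain open: memories within $O(\log\log d)$ of $\log_2d$ for which (A) fails, and the exact constants for the teacher of Theorem 8.

## References

[1] F. J. Balbach and T. Zeugmann. Teaching randomized learners. In *COLT*, pages 229–243, 2006.

[2] F. J. Balbach and T. Zeugmann. Teaching memoryless randomized learners without feedback. In *ALT*, pages 93–108, 2006.

[3] F. J. Balbach and T. Zeugmann. Teaching randomized learners with feedback. *Information and Computation*, 209(3):296–319, 2011.

[4] Y. Bengio, J. Louradour, R. Collobert, and J. Weston. Curriculum learning. In *ICML*, pages 41–48, 2009.

[5] D. A. Berry, R. W. Chen, A. Zame, D. C. Heath, and L. A. Shepp. Bandit problems with infinitely many arms. *Annals of Statistics*, 25(5):2103–2116, 1997.

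[6] Y. Chen, A. Singla, O. Mac Aodha, P. Perona, and Y. Yue. Understanding the role of adaptivity in machine teaching: The case of version space learners. In *NeurIPS*, 2018.

[7] J. S. Bruner, J. J. Goodnow, and G. A. Austin. *A Study of Thinking*. Wiley, 1956.

[8] G. Elfving. A persistency problem connected with a point process. *Journal of Applied Probability*, 4:77–89, 1967.

[9] S. Goldman and M. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences*, 50(1):20–31, 1995.

[10] S. Karlin. Stochastic models and optimal policy for selling an asset. In *Studies in Applied Probability and Management Science*. Stanford University Press, 1962.

[11] F. Khan, X. Zhu, and B. Mutlu. How do humans teach: On curriculum learning and teaching dimension. In *NIPS*, 2011.

[12] J. J. McCall. Economics of information and job search. *Quarterly Journal of Economics*, 84(1):113–126, 1970.

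[13] F. Mignacco and F. Mori. A statistical physics framework for optimal learning. arXiv:2507.07907, 2025.

[14] L. Moser. On a problem of Cayley. *Scripta Mathematica*, 22:289–292, 1956.

[15] D. Prelec. Decreasing impatience: A criterion for non-stationary time preference and "hyperbolic" discounting. *Scandinavian Journal of Economics*, 106(3):511–532, 2004.

[16] A. N. Rafferty, E. Brunskill, T. L. Griffiths, and P. Shafto. Faster teaching via POMDP planning. *Cognitive Science*, 40(6):1290–1332, 2016.

[17] L. Saglietti, S. Sarao Mannelli, and A. Saxe. An analytical theory of curriculum learning in teacher-student networks. In *NeurIPS*, 2022.
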